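# The effective sample size of repeated observations of a conditional density

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that $l$ conditionally independent responses are observed at each of $N$ uniformly distributed covariate values. For moderate $l$, the known $L_1$ rate for estimating the conditional density depends only on $N\cdot l$. We ask how many independent pairs $(X,Y)$ such data can replace in all statistical problems at once, i.e., how many can be simulated from them with vanishing total variation error, uniformly over a Hölder class. For $l=N^\lambda$ we determine the exponent of this number for every $\lambda$, every dimension and all Hölder exponents in $(0,1]$. In dimension at least three the answer begins with an integer staircase: if $r$ is the smoothness in the response and $\lambda<1/(2r)$, then away from the jumps the number is asymptotically $\lfloor 1/(1-2r\lambda)\rfloor\cdot N$.

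**Keywords** Conditional density · Repeated observations · Le Cam deficiency · Effective sample size · Bernoulli factory

## 1 Introduction

A classical task in nonparametric statistics is to estimate the conditional density $f(\cdot,x)$ of a real random variable $Y$ given that an $\mathbb R^d$-valued covariate $X$ equals $x$. Usually this is done from $m$ independent copies of $(X,Y)$. If $f$ is Hölder continuous in $y$ with exponent $r$, and $x\mapsto f(\cdot,x)$ is Hölder continuous in $L_1$ with exponent $\alpha$, then the optimal rate for the average $L_1$-error is

$$m^{-1/(2+1/r+d/\alpha)}.\tag{1}$$

See Györfi and Kohler (2007) for an upper bound in the Lipschitz case and Li et al. (2022) for matching bounds.

Bott and Kohler (2017) considered instead data

$$\big\{(X_i,Y^{(i)}_j):\ i=1,\dots,N,\ j=1,\dots,l\big\},\tag{2}$$

in which a whole sample of responses is drawn at each covariate value. They showed that a pooled kernel estimate attains the rate (1) with $m=N\cdot l$ as long as $l^{r(\alpha+d)}\le N^{\alpha(r+1)}$. They also pointed out that (2) is not itself a sample of $(X,Y)$. This suggests the question studied here: *how large a sample of $(X,Y)$ can be made from the data (2)?*

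Let $P_f^{N,l}$ be the distribution of (2), so that $P_f^{m,1}$ is the distribution of $m$ independent pairs. For a class $\mathcal F$ of conditional densities, the deficiency of Le Cam (1964) is

$$\delta(N,l,m)=\inf_T\,\sup_{f\in\mathcal F}\ \mathrm{TV}\big(TP_f^{N,l},\,P_f^{m,1}\big),$$

where $T$ ranges over all Markov kernels. If it tends to zero, then every procedure designed for $m$ independent pairs can be run on the data (2) with asymptotically the same risk, for every bounded loss. We call

$$m^*(N,l)=\sup\{m:\ \delta(N,l,m)\le 1/2\}$$

the effective sample size. Keeping one response per covariate value shows $m^*\ge N$.

The information in additional independent observations was studied by Le Cam (1974) and Low and Zhou (2007), and under the name of sample amplification by Axelrod et al. (2020, 2024). There the input is already an independent sample from the target distribution. Nonparametric experiments were compared with white noise by Brown and Low (1996), Nussbaum (1996) and Reiß (2008). For Gaussian responses with known variance, repetition only lowers the noise level, so the bounds of Reiß (2008) apply if the regression function has smoothness above $d/2$. Brown and Zhang (1998) showed that asymptotic equivalence fails at smoothness $1/2$, and Ray and Schmidt-Hieber (2019) showed that it can fail for small densities. None of these results gives $m^*$, and we know of no earlier study of this quantity.

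We show that $m^*$ behaves quite differently from $N\cdot l$. Let $l=N^\lambda$ and $d>2\alpha$. For $\lambda<1/(4r)$ the repetitions contribute nothing: $m^*\sim N$. At $\lambda=1/(4r)$ the effective sample size jumps to $2N$, at $\lambda=1/(3r)$ it jumps to $3N$, and so on through all integers, with jumps accumulating at $\lambda=1/(2r)$. After that $m^*/N$ grows polynomially until it saturates. We find the exponent of $m^*$ for all values of $\alpha$, $r$, $d$ and $\lambda$.

Our constructions mix real points with points drawn from a pilot estimate, as is done in sample amplification. To compensate for the artificial points, each sample is condensed into at most one point whose distribution exaggerates the difference between $f$ and the pilot. This is a form of Bernoulli factory (Keane and O'Brien 1994; Nacu and Peres 2005), and we use the link between such factories and bounded unbiased estimates (cf. Łatuszyński et al. 2011). The main impossibility proof uses the task of guessing random signs, in the spirit of Brown and Zhang (1998), but allows only one guess in each small cube of covariate values.

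We use the following notation. $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and $\|W\|$ is the total variation norm of a signed measure $W$. We write $z_+=\max\{z,0\}$, $\mathbb 1_B$ for the indicator of $B$, $|I|$ for the length of an interval, and $f_x=f(\cdot,x)$. Positive constants $c,C$ may change from line to line and do not depend on $N$, $f$, $x$ or $y$. The relation $a\asymp b$ means $cb\le a\le Cb$. Limits are taken as $N\to\infty$.

Section 2 states the results, Sect. 3 evaluates them for Lipschitz continuous densities, and Sect. 4 contains the proofs.

## 2 Main results

Let $X_1,\dots,X_N$ be independent and uniformly distributed on $[0,1]^d$. Given these, let the $Y^{(i)}_j$ be independent with densities $f(\cdot,X_i)$. Fix $\alpha,r\in(0,1]$, $c_1>0$ and $c_2>2^r(r+1)$. Let $\mathcal F$ consist of all measurable $f:\mathbb R\times[0,1]^d\to[0,\infty)$ such that

(A1) $f(\cdot,x)$ is a density which vanishes outside $[0,1]$, for all $x$,

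(A2) $\int|f(y,x_1)-f(y,x_2)|\,dy\le c_1\|x_1-x_2\|^\alpha$ for all $x_1,x_2$,

(A3) $|f(y_1,x)-f(y_2,x)|\le c_2|y_1-y_2|^r$ for all $y_1,y_2,x$.

These are the conditions on $f$ in Theorem 2 of Bott and Kohler (2017). The bound on $c_2$ only excludes classes with at most one element. Throughout, $l=l_N$ satisfies

(A4) $\log l/\log N\to\lambda\in[0,\infty)$.

**Theorem 1** *Let $k\in\mathbb N$.*

(i) *If $2r\lambda>(k-1)/k$ and $\limsup m/N<k$, then $\delta(N,l,m)\to0$.*

(ii) *If $d>2\alpha$, $2r\lambda<k/(k+1)$ and $\liminf m/N>k$, then $\delta(N,l,m)\to1$.*

**Corollary 1** *Let $d>2\alpha$ and $\lambda<1/(2r)$, and assume $1/(1-2r\lambda)\notin\{2,3,\dots\}$. Then*

$$\frac{m^*(N,l)}{N}\ \to\ \Big\lfloor\frac1{1-2r\lambda}\Big\rfloor .$$

*Proof* Apply Theorem 1 with $k$ equal to the right-hand side. For $k=1$ use $m^*\ge N$ in place of (i). □

*Remark 1* The integer has a simple meaning. A sample of size about $N$ is sensitive to oscillations of $f$ of height $N^{-1/2}$, and by (A3) these can have width $N^{-1/(2r)}$. The limit in Corollary 1 is the largest number of responses of a typical sample that fall into one cell of this width. The location of a $k$-fold coincidence has density roughly proportional to $f_x^k$, so it magnifies small oscillations by the factor $k$.

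Next we consider polynomial gains, $m=\lceil N^{1+\kappa}\rceil$. Set

$$\beta=\frac\alpha d,\qquad \tau=\frac{\beta r}{r+1},\qquad \kappa_0=\frac{\beta+\tau-1}2,\qquad \kappa_1=\beta-\frac12 .$$

Then $\tau\le1/2$, $\kappa_0\le\tau/2$ and $\kappa_0<\kappa_1$. For $0<\kappa<\tau$ define

$$\lambda^*(\kappa)=\begin{cases}\kappa&\text{if }\kappa\le\kappa_0,\\[2pt] \kappa+\dfrac{1+2\kappa-\beta}{r}&\text{if }\kappa_0<\kappa\le\kappa_1,\\[6pt] 2\kappa-u+\dfrac{1+\kappa+u}{2r}&\text{if }\kappa>\kappa_1.\end{cases}$$

Here $u=\kappa$ if $r\le1/2$, and $u=u_0:=(1+\kappa)(2\beta-1)_+/(2\beta+1)$ if $r>1/2$. In the third case we have $u_0<\kappa$ and

$$\lambda^*(\kappa)=\max_{u_0\le v\le\kappa}\Big(2\kappa-v+\frac{1+\kappa+v}{2r}\Big)\ \ge\ \kappa+\frac{1+2\kappa}{2r}.\tag{3}$$

**Theorem 2** *Let $m=\lceil N^{1+\kappa}\rceil$ with $\kappa>0$ and $\kappa\ne\kappa_0$.*

(i) *If $\kappa<\tau$ and $\lambda>\lambda^*(\kappa)$, then $\delta(N,l,m)\to0$.*

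(ii) *If $\kappa<\tau$ and $\lambda<\lambda^*(\kappa)$, or if $\kappa>\tau$, then $\delta(N,l,m)\to1$.*

**Corollary 2** *We have $m^*(N,l)=N^{1+\gamma+o(1)}$, where $\gamma=\sup\{\kappa\in(0,\tau):\lambda^*(\kappa)<\lambda\}$ and $\sup\emptyset=0$. In particular:*

(i) *If $d\ge2\alpha$, which includes every $d\ge2$, then*

$$\gamma=\min\Big\{\frac{(2r\lambda-1)_+}{\max\{4r+1,\,2r+2\}},\ \frac{\alpha r}{d(r+1)}\Big\}.$$

(ii) *$m^*(N,l)=(N\cdot l)^{1+o(1)}$ holds if and only if*

$$\lambda\le\frac12\Big(\frac{\alpha(2r+1)}{d(r+1)}-1\Big)_+ .$$

*Proof* The function $\lambda^*$ is strictly increasing on each piece, jumps upwards at $\kappa_0$ and is continuous at $\kappa_1$. Since $\delta$ is nondecreasing in $m$, Theorem 2 gives the first assertion. In (i) only the third case occurs, and $u_0=0$.

The bound in (ii) equals $(\kappa_0)_+$. If $\lambda\le(\kappa_0)_+$, then $\gamma=\lambda$. Otherwise $\gamma<\lambda$, because $\lambda^*(\kappa)\ge\kappa+\tau/r$ for $\kappa>\kappa_0$. □

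*Remark 2* The deficiency passes from $0$ to $1$, so the level $1/2$ in the definition of $m^*$ can be replaced by any number in $(0,1)$. Where $\delta\to1$, the proofs give a decision problem with 0–1 loss whose Bayes risk tends to zero for $m$ independent pairs and to one for the data (2).

*Remark 3* The constructions use the covariate distribution and the parameters of $\mathcal F$. We do not determine the limit of $m^*/N$ at the jumps in Corollary 1. Outside the range of that corollary we do not determine the factor $N^{o(1)}$.

## 3 Application to Lipschitz continuous densities

Let $\alpha=r=1$, and first let $d=3$. Corollaries 1 and 2 give the following values.

| $\lambda$ | $m^*(N,l)$ |
|---|---|
| $[0,1/4)$ | $\sim N$ |
| $(1/4,1/3)$ | $\sim2N$ |
| $(1/3,3/8)$ | $\sim3N$ |
| $(3/8,2/5)$ | $\sim4N$ |
| $\vdots$ | $\vdots$ |
| $[1/2,11/12]$ | $N^{(4+2\lambda)/5+o(1)}$ |
| $[11/12,\infty)$ | $N^{7/6+o(1)}$ |

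On the whole staircase $\lambda<1/2$, the estimate of Bott and Kohler (2017) converges at the rate $(N\cdot l)^{-1/6}$. For $l=N^{1/5}$, for example, the data give the same $L_1$ rate as $N^{6/5}$ independent pairs, but not even $1.01\cdot N$ independent pairs can be simulated from them.

For $d=1$ we obtain the following.

| $\lambda$ | $m^*(N,l)$ |
|---|---|
| $[0,1/4]$ | $N^{1+\lambda+o(1)}$ |
| $[1/4,3/4]$ | $N^{5/4+o(1)}$ |
| $[3/4,3/2]$ | $N^{1+\lambda/3+o(1)}$ |
| $[3/2,\infty)$ | $N^{3/2+o(1)}$ |

Here the first $N^{1/4}$ repetitions have their full value, up to a factor $N^{o(1)}$. Further repetitions do not raise the exponent until there are $N^{3/4}$ of them.

## 4 Proofs

Throughout, $\epsilon>0$ is fixed and sufficiently small, and $N$ is large. A quantity is *negligible* if it is $O(N^{-j})$ for every $j$, uniformly in $f$ and in the variables on which we condition. An event is negligible if its probability is.

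If $Z$ is Poisson or a sum of independent $[0,1]$-valued variables, Bernstein's inequality gives

$$\mathbf P\{|Z-\mathbf EZ|>z\}\le2\exp\big(-z^2/(2\mathbf EZ+z)\big).\tag{4}$$

If $Z$ is Poisson or binomial with bounded mean, then $\{Z>\log N\}$ is negligible.

### 4.1 Auxiliary results for the constructions

Every $f\in\mathcal F$ is bounded by $c_2$. If $|f_{x_1}-f_{x_2}|$ takes the value $z$, then by (A3) it is at least $z/2$ on an interval of length $cz^{1/r}$. Hence (A2) implies

$$\|f_{x_1}-f_{x_2}\|_\infty\le C\|x_1-x_2\|^{\tau d}.\tag{5}$$

**Lemma 1** *Let $\eta>0$, $0\le\kappa<\tau$, $\kappa(2+1/r+1/\tau)<1+\lambda$ and $b\asymp N^{-\kappa}$. From $\lfloor\eta N\rfloor$ of the samples one can compute a function $p$ with $0\le p\le c_2$ such that $\sup_{y,x}|p(y,x)-f(y,x)|\le b$ outside a negligible event.*

*Proof* Choose $\kappa'>\kappa$ which satisfies the same two strict inequalities. Partition $[0,1]^d$ into cubes of volume $\asymp N^{-\kappa'/\tau}$ and $[0,1]$ into intervals of length $\asymp N^{-\kappa'/r}$. By (5) and (A3), $f$ varies by $o(b)$ on each product cell.

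Outside a negligible event, every cube contains at least $cN^{1-\kappa'/\tau}$ covariate values. On each cube let $p$ be the histogram of the pooled responses, truncated at $c_2$. Given the covariates, (4) bounds the probability of an error above $b$ on a given cell by $2\exp(-c\,l\,N^{1-\kappa'/\tau-\kappa'/r}b^2)$. This is negligible, and there are only polynomially many cells. □

In each construction we condition on such a *pilot* $p$ with $|p-f|\le b$. We describe the construction as if the number of samples and the number of responses in each were unlimited. This is harmless as long as the demand exceeds the supply only on a negligible event.

A Poisson($L$) number of unused responses at a covariate value $x$ forms a Poisson process with intensity $Lf_x$. We call it a *batch at $x$*. Since $L$ will be a positive power of $N$, a batch has at most $2L$ points outside a negligible event.

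**Lemma 2** *Let $X$ be uniform on $[0,1]^d$ and let $W$ be a random signed measure on $[0,1]$. Given $X=x$, assume that $\mathbf E\|W\|^2\le N^C$ and that $W$ is a subprobability measure outside a negligible event. Let $n\le N$. From a Poisson($n$) number of independent copies of $(X,W)$ one can generate a Poisson process whose intensity measure differs from $n\,\mathbf E\{W(dy)\mid X=x\}\,dx$ by a measure of negligible norm.*

*Proof* Let $A$ be the event that $W$ is a subprobability measure. On $A$, output a point $(X,Y)$ with $Y$ drawn from $W$, and output nothing with the remaining probability $1-\|W\|$. On $A^c$ output nothing. The outputs form a Poisson process with intensity measure $n\,\mathbf E\{\mathbb 1_AW(dy)\mid X=x\}\,dx$. By the Cauchy–Schwarz inequality, $n\,\mathbf E\{\mathbb 1_{A^c}\|W\|\}$ is negligible. □

In all our applications, $\|W\|$ is at most $N^C$ times a fixed polynomial in the batch sizes, so the moment condition holds.

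We need two standard facts on Poisson processes (cf., e.g., Reiss 1993). First, the total variation distance of two such processes is at most the norm of the difference of their intensity measures. We therefore omit negligible terms from intensities. Second, let $R_1,R_2$ be the likelihood ratios of the processes with intensities $\varphi_1,\varphi_2$ with respect to the one with intensity $\varphi_0$. Then

$$\mathbf E_{\varphi_0}\{R_1R_2\}=\exp\Big(\int(\varphi_1-\varphi_0)(\varphi_2-\varphi_0)/\varphi_0\Big),\tag{6}$$

where $0/0=0$.

Consequently, to prove $\delta(N,l,m)\to0$ it suffices to generate a Poisson process with intensity $nK\tilde f\ge0$, where $nK\to\infty$, $\limsup m/(nK)<1$ and

$$nK\int\!\!\int\frac{(\tilde f-f)^2}{f}\,dy\,dx\to0\quad\text{uniformly over }\mathcal F.\tag{7}$$

Indeed, by (6) this process is within $o(1)$ in total variation of a Poisson process with intensity $nKf$. The latter has at least $m$ points with probability tending to one, and $m$ of them chosen at random have distribution $P_f^{m,1}$.

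### 4.2 Auxiliary results for the impossibility proofs

Since $c_2>2^r(r+1)$, there is $y_0<1$ such that the density $g_1$ proportional to $(\min\{y,y_0-y\})_+^r$ has Hölder constant less than $c_2$. Let $g_2$ be the triangular density on $[y_0,1]$. We will take either $b=1$ and $g=g_1$, or $b\to0$ and $g=g_2$. Let $G$ be the distribution function of $g$.

Fix Lipschitz functions $\psi:\mathbb R^d\to[0,1]$ and $\phi:\mathbb R\to[-1,1]$ which vanish outside $[0,1]^d$ and $[0,1]$, respectively. We require that $\int\phi=0$, that $\psi=1$ on some cube and that $\phi=-1$ on some interval. The number

$$\rho=\int\psi^2\cdot\int\phi^2$$

can be made arbitrarily close to one.

Partition $[0,1]^d$ into $J$ equal cubes $C_i$, and let $\psi_i$ be $\psi$ rescaled to $C_i$. For $j=1,\dots,M$ put

$$I_j=\{y:\ j-1<MG(y)<j\},\qquad \phi_j(y)=\phi(MG(y)-j+1).$$

For $t\in(0,1]$ and $\theta\in\{-1,0,1\}^{J\times M}$ define the conditional density

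$$f_\theta(y,x)=(1-b)g_1(y)+b\,g(y)\Big(1+t\sum_{i,j}\theta_{ij}\psi_i(x)\phi_j(y)\Big).$$

The first summand vanishes on each $I_j$, and $\int_{I_j}f_\theta(y,x)\,dy=b/M$ for all $x$ and $\theta$.

Let $w\in(0,1]$, and suppose that each row of $\theta$ has at most $2wM$ nonzero entries. The perturbation has Hölder constant at most $CbtM^r$ in $y$, and

$$\int|f_\theta(y,x_1)-f_\theta(y,x_2)|\,dy\le Cbtw\min\{1,J^{1/d}\|x_1-x_2\|\}\le CbtwJ^\beta\|x_1-x_2\|^\alpha .$$

Thus $f_\theta\in\mathcal F$ for large $N$, provided that

$$btM^r\to0\quad\text{and}\quad btwJ^\beta\to0.\tag{8}$$

**Lemma 3** *Put $\mu=lb/M$. Assume (8), $N\le J\le N^C$, $M\le N^C$ and*

$$wM\ge N^\epsilon,\qquad t(1+\sqrt\mu)\le N^{-\epsilon},\qquad mb/J\to0,\qquad mbt^2w\to\infty.\tag{9}$$

*Then $\delta(N,l,m)\to1$ in each of the following cases:*

(a) $mb/N\ge N^\epsilon(1+\sqrt\mu)$;

(b) $b=1$, $l^{k+1}/M^k\to0$ *and* $\rho\cdot\liminf m/N>k$.

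*Proof* Let the $\theta_{ij}$ be independent, equal to $1$ and to $-1$ with probability $w/2$ each, and equal to $0$ otherwise. By (4), the event $f_\theta\notin\mathcal F$ is negligible. It suffices to find events $A_\theta$ whose probability, averaged over $\theta$, tends to one under $P_{f_\theta}^{m,1}$ and to zero under $TP_{f_\theta}^{N,l}$, uniformly in $T$.

In a list of $m$ points, call $(x,y)$ *active* if $y\in\bigcup_jI_j$. Call it *isolated* if it is the only active point with covariate in its cube. Put

$$S_\theta=\sum_{(x,y)\text{ isolated}}\ \sum_{i,j}\theta_{ij}\psi_i(x)\phi_j(y).$$

Fix $\rho'\in(0,\rho)$, with $\rho'\liminf m/N>k$ in case (b). Let $A_\theta$ be the event that there are at most $2mb$ active points and that $S_\theta\ge\rho'mbtw$.

*Independent pairs.* The cells $C_i\times I_j$ into which the points fall are independent of $\theta$. The number of active points is binomial with parameters $m$ and $b$. The expected number of active points which are not isolated is at most $(mb)^2/J=o(mb)$. Given the cells, the isolated points contribute independent summands to $S_\theta$, each with mean $\rho tw$ and second moment at most $w$. Hence

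$$S_\theta=(\rho+o_P(1))\,mbtw+O_P(\sqrt{mbw}).$$

By (9), the probability of $A_\theta$ tends to one.

*Simulated pairs.* The likelihood of the data (2) factorizes over the cells. Hence, given the data and the output of $T$, the $\theta_{ij}$ are independent. Their posterior probabilities of $\pm1$ and of $0$ are proportional to $(w/2)Q_{ij}^\pm$ and $1-w$, where

$$\log Q^\pm_{ij}=\sum_{\nu:\,X_\nu\in C_i}\Lambda^\pm_{\nu j},\qquad \Lambda^\pm_{\nu j}=\sum_{s=1}^l\log\big(1\pm t\,\psi_i(X_\nu)\phi_j(Y_s^{(\nu)})\big)\quad\text{for }X_\nu\in C_i.$$

Given $\theta$ and $X_\nu$, the summands of $\Lambda_{\nu j}^\pm$ are independent and bounded by $2t$. Their second moments are at most $4t^2b/M$. Since $\int\phi=0$, their means are at most $2t^2b/M$ in absolute value. Bernstein's inequality and $t\sqrt\mu\le1$ show that, outside a negligible event,

$$\Lambda_\nu:=\max_{j,\pm}|\Lambda^\pm_{\nu j}|\le2t(1+\sqrt\mu)(\log N)^2\quad\text{for all }\nu.\tag{10}$$

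Since $J\ge N$, we may also assume that no cube contains more than $\log N$ of the $X_\nu$. Then (9) gives $\max|\log Q_{ij}^\pm|\to0$. Therefore, uniformly in $i$ and $j$,

$$\mathbf P\{\theta_{ij}\ne0\mid\text{data}\}\le2w,\qquad |\mathbf E\{\theta_{ij}\mid\text{data}\}|\le(1+o(1))\,w\sum_{\nu:\,X_\nu\in C_i}\Lambda_\nu .$$

The sum $S_\theta$ involves at most one entry from each row of $\theta$, with a coefficient in $[-1,1]$. Given the data and an output with at most $2mb$ active points, its mean is therefore at most $(1+o(1))\,w\sum_{\nu}\Lambda_\nu$. Its variance is at most $4mbw=o((mbtw)^2)$.

In case (a), (10) gives $\sum_\nu\Lambda_\nu=o(mbt)$. In case (b), let $Z_\nu$ be the largest number of responses of the $\nu$-th sample in a single $I_j$. Then $\Lambda_\nu\le tZ_\nu/(1-t)$ and

$$\mathbf E(Z_\nu-k)_+\le\binom l{k+1}M^{-k}\to0,$$

so $\sum_\nu\Lambda_\nu\le(k+o_P(1))Nt$. In both cases Chebyshev's inequality shows that the probability of $A_\theta$ tends to zero. The bounds do not depend on $T$. □

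**Lemma 4** *We have $\delta(N,l,m)\to1$ if* (a) *$m/(Nl)\to\infty$, or if* (b) *$m\ge N^{1+\kappa}$ for some $\kappa>\tau$.*

*Proof* (a) Let $z=(mNl)^{-1/2}$, fix $M$, and consider the densities $(1-jz)g_1+jzg_2$ for $j=1,\dots,M$. Since $Nlz\to0$, under each of them the distribution of the data (2) is within $o(1)$ of the one under $g_1$.

Let $A_j$ be the event that the number of responses above $y_0$ among $m$ pairs differs from $jmz$ by less than $mz/2$. These events are disjoint. Since $mz\to\infty$, the probability of $A_j$ under the $j$-th density tends to one. For any $T$, some $A_j$ has probability at most $1/M$ under $TP_{g_1}^{N,l}$. Hence $\liminf\delta\ge1-1/M$ for every $M$.

(b) Take $t=1$, $b=N^{-(\kappa+\tau)/2}$, $M\asymp N^{\tau/r}$, $w=1/M$ and $4N\le J\le CN$. Then (8) holds, because $\beta-\tau/r=\tau$. Let each row of $\theta$, independently, have a single entry $1$ at a uniformly chosen position and zeros elsewhere. Put

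$$H_{ij}=\{(x,y):\ \psi_i(x)=1,\ \phi_j(y)=-1\}.$$

If $\theta_{ij}=1$, then $f_\theta$ vanishes on $H_{ij}$. Let $A_\theta$ be the event that no such $H_{ij}$ contains a point, while $\bigcup_jH_{ij}$ contains a point for at least $J/2$ values of $i$.

Each set $\bigcup_jH_{ij}$ has probability at least $cb/J$, and $mb/J\to\infty$. So for independent pairs the probability of $A_\theta$ tends to one.

A simulated list in $A_\theta$ hits $\bigcup_jH_{ij}$ for at least $N$ cubes $C_i$ which contain no $X_\nu$. Given the data and the list, the corresponding rows of $\theta$ still have their prior distribution. Thus the probability of $A_\theta$ is at most $(1-1/M)^N$, which tends to zero since $\tau/r<1$. □

### 4.3 Proof of Theorem 1

(i) The case $k=1$ is trivial, so let $k\ge2$. After discarding responses we may assume $(k-1)/k<2r\lambda<1$. Choose constants $K<k$ and $\eta,b>0$ with

$$\limsup m/N<(1-2\eta)K\qquad\text{and}\qquad K/k+11kb\le1.$$

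Compute the pilot of Lemma 1 with $\kappa=0$. Put $n=(1-2\eta)N$ and $L=N^{\lambda-\epsilon}$. We use two equidistant partitions of $[0,1]$, with cell widths $h\asymp N^{-1/(2r)-\epsilon}$ and $H\asymp N^\epsilon/L$. Since $2r\lambda>(k-1)/k\ge1/2$, for small $\epsilon$ we have

$$Lh\to0,\qquad L^kh^{k-1}\ge N^\epsilon,\qquad N(h^{2r}+H^{4r})\to0.\tag{11}$$

Consider a sample with covariate value $x$, and take two batches $\Pi_1,\Pi_2$ at $x$. Let $Z_1(y)$ be the number of points of $\Pi_1$ in the $h$-cell of $y$, and $Z_2(y)$ the number of points of $\Pi_2$ in the $H$-cell of $y$. Let $f_h(y)$ and $f_H(y)$ be the averages of $f_x$ over these cells. Put

$$U=\frac{Z_1(Z_1-1)\cdots(Z_1-k+1)}{(Lh)^k},\qquad V=\frac{(LH)^{k-1}}{(Z_2+1)\cdots(Z_2+k-1)} .$$

These are independent, with $\mathbf EU=f_h^k$ and, where $f_H>0$, $\mathbf EV=f_H^{1-k}\,\mathbf P\{Z_2\ge k-1\}$. With $B=\{y\in[0,1]:p(y,x)>3b\}$ define

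$$W(dy)=\frac KL\mathbb 1_{B^c}\,\Pi_1(dy)+\frac Kk\,\mathbb 1_B\Big[UV+(k-1)\Big(\frac{Z_2}{LH}-p+2b\Big)\Big]dy .$$

We first check that $W$ is a subprobability measure outside a negligible event. On $B$ we have $f_x,f_h,f_H\ge b$. By (4) we may assume that $Z_2/(LH)=f_x+o(1)$ uniformly in $y$, and that $\Pi_1(B^c)\le5bL$. Then on $B$

$$0\le Z_2/(LH)-p+2b\le4b\qquad\text{and}\qquad V\le(1+o(1))f_h^{1-k}.$$

The quantity $L^kh^{k-1}\int_BUf_h^{1-k}\,dy$ is a sum of independent nonnegative terms, one for each $h$-cell, and its mean is at most $L^kh^{k-1}$. Outside a negligible event, $Z_1\le\log N$ everywhere, so that all terms are at most $C(\log N)^k$. We truncate the terms at this level and apply (4) and (11). This gives $\int_BUf_h^{1-k}\,dy\le1+b$ outside a negligible event. Hence $W\ge0$ and

$$\|W\|\le5Kb+(K/k)(1+2b)+4Kb\le1 .$$

Next we compute the mean of $W$. On $B$, Taylor's formula yields

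$$f_h^kf_H^{1-k}=f_H+k(f_h-f_H)+O(H^{2r}).$$

Put $q=(1-1/k)(p-2b)\mathbb 1_B\ge0$. Then $\mathbf E\{W\mid X=x\}$ has density $K(\tilde f-q)$, where $\tilde f=f$ on $B^c$ and $\tilde f=f+O(h^r+H^{2r})$ on $B$.

Apply Lemma 2, and add an independent Poisson process with the known intensity $nKq$. The result has intensity $nK\tilde f$, and (7) follows from (11).

(ii) We may assume $m=\lceil KN\rceil$ for a constant $K>k$. Choose $\psi,\phi$ with $\rho K>k$, and take

$$b=w=1,\qquad t=N^{-1/2+\epsilon},\qquad M\asymp N^{(1/2-2\epsilon)/r},\qquad J\asymp N^{1+\epsilon}.$$

For small $\epsilon$, (8) holds because $\beta<1/2$. Also $l^{k+1}/M^k\to0$, because $(k+1)\lambda<k/(2r)$. In particular $\mu\to0$, and (9) holds. Lemma 3(b) gives the assertion. □

### 4.4 Proof of Theorem 2

(i) Put

$$n=N/4,\qquad K=8N^\kappa,\qquad b=1/(100K),\qquad L=N^{\lambda-2\epsilon}.$$

Then $m/(nK)\to1/2$ and $L/K\ge N^\epsilon$.

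If $\kappa>\kappa_0$, the definition of $\lambda^*$ and (3) give

$$\lambda>\kappa(2+1/r).\tag{12}$$

Together with $\kappa<\tau$, this is enough for Lemma 1. If $\kappa<\kappa_0$, then $\kappa<\tau/2$, so $\kappa(1+1/r+1/\tau)<(\beta+1)/2\le1$. Together with $\kappa<\lambda$, this is again enough for Lemma 1.

We compute the pilot from $\lfloor n\rfloor$ samples. Lemma 2 will use a Poisson($n$) number of further samples. At most one more group, of size $\lfloor n\rfloor$ or Poisson($n$), will be needed.

Given $x$, let $B=\{y\in[0,1]:p(y,x)>10b\}$. On $B$ we have $0.9p\le f\le1.1p$. Let $\Pi$ be a batch at $x$. Since $f\cdot\min\{1,10b/p\}\le11b$, Chernoff's bound shows that outside a negligible event

$$\frac KL\int\min\{1,10b/p\}\,d\Pi\le\frac12 .\tag{13}$$

For $\kappa>\kappa_0$ we also need a local histogram. Set

$$h(z)=N^\epsilon K^2z/L .$$

For $y\in B$, let $I(y)$ be the dyadic interval containing $y$ with length in $[h(p),2h(p))$, where $p=p(y,x)$. Write $\bar\varphi(y)$ for the average of a function $\varphi$ over $I(y)$. By (12), $h(c_2)^r=o(b)$, so $f_x$ varies by $o(b)$ on $I(y)$.

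All these intervals have length at least $1/L$. So there are at most $2L$ of them, with $O(\log N)$ different lengths. In particular,

$$\int_B|\bar\varphi|\,dy\le C\log N\int|\varphi|\,dy.\tag{14}$$

Since $L|I(y)|b^2/p\ge cN^\epsilon$, (4) shows that outside a negligible event

$$\Big|\frac{\Pi(I(y))}{L|I(y)|}-\bar f_x(y)\Big|\le\frac b{10}\quad\text{for all }y\in B.\tag{15}$$

*Case 1: $\kappa<\kappa_0$.* Here we move responses to nearby covariate values. Partition $[0,1]^d$ into cubes of volume $\asymp N^{\epsilon-1}$. Outside a negligible event, each cube contains the covariate value of one of $\lfloor n\rfloor$ further samples. Select one such value in each cube, and condition on the selected values. Let $x'$ be the selected value in the cube of $x$, and put $D=f_{x'}-f_x$. By (A2) and (5),

$$\|D\|_1\le CN^{\epsilon-\beta},\qquad \|D\|_\infty\le CN^{\epsilon-\tau}=o(b).\tag{16}$$

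For any known function $s$ with values in $[0,1]$, we can generate a Poisson process with intensity

$$nK\,s(y,x)\,f(y,x').\tag{17}$$

To do so, draw a Poisson($nK$) number of uniform points $x$, attach to each an unused response $y$ at $x'$, and keep the pair with probability $s(y,x)$. Outside a negligible event this uses at most $CKN^\epsilon=o(l)$ responses of each selected sample.

Take $s=\mathbb 1_B$, and add the process of Lemma 2 for $W=(K/L)\mathbb 1_{B^c}\Pi$. This $W$ is admissible by (13). The sum has intensity $nK\tilde f$ with $\tilde f=f+\mathbb 1_BD$. By (16), the expression in (7) is at most $CN^{1+2\kappa-\beta-\tau+2\epsilon}$, which tends to zero.

*Case 2: $\kappa_0<\kappa\le\kappa_1$.* Now we correct the error made by moving the responses. Use (17) with $s=(1-b/p)\mathbb 1_B$. For a sample with covariate value $x$, take two batches $\Pi,\Pi_1$ at $x$ and one batch $\Pi_2$ at $x'$. Put

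$$\hat R(y)=\frac{\Pi_2(I(y))}{\Pi_1(I(y))+1}\quad(y\in B),\qquad W(dy)=\frac KL\,(1-s\hat R)\,\Pi(dy),$$

where $s\hat R=0$ on $B^c$. Outside a negligible event, each selected sample now supplies at most $CN^\epsilon L=o(l)$ responses.

By (16), the analogue of (15) holds for $\Pi_2$. Moreover $1/(L|I(y)|)=o(b)$. Hence, outside a negligible event, $|\hat R-1|\le b/p$ on $B$, and so $0\le1-s\hat R\le2b/p$ on $B$. By (13), Lemma 2 applies.

For a Poisson variable $Z$ with mean $z$ we have $\mathbf E(Z+1)^{-1}=(1-e^{-z})/z$. Here $z\ge cN^\epsilon$, so $\mathbf E\hat R=\bar f_{x'}/\bar f_x$ up to a negligible term. The sum of the two processes therefore has intensity $nK\tilde f$, where $\tilde f=f$ on $B^c$ and

$$\tilde f-f=s\Big(f_{x'}-f_x\frac{\bar f_{x'}}{\bar f_x}\Big)=s\Big(D-\bar D-\bar D\,\frac{f_x-\bar f_x}{\bar f_x}\Big)\quad\text{on }B.$$

By (A3) and (16), $|\tilde f-f|\le Ch(p)^r=o(b)$. By (14) and (16), $\int|\tilde f-f|\,dy\le CN^{\epsilon-\beta}\log N$. As $h(z)^r/z$ is nonincreasing, the expression in (7) is at most

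$$CNK\,\frac{h(b)^r}{b}\,N^{\epsilon-\beta}\log N\le CN^{1+2\kappa-\beta-r(\lambda-\kappa)+5\epsilon}.$$

This tends to zero because $\lambda>\lambda^*(\kappa)$.

*Case 3: $\kappa>\kappa_1$.* Put $q=(p-2b)\mathbb 1_B$ and

$$W(dy)=\frac KL\mathbb 1_{B^c}\,\Pi(dy)+K\,\mathbb 1_B\Big(\frac{\Pi(I(y))}{L|I(y)|}-q\Big)dy .$$

Under (15) the bracket lies in $[0,4b]$. Together with (13), this shows that Lemma 2 applies. Add an independent *background* Poisson process with the known intensity $nKq$. The sum has intensity $nK\tilde f$, with $\tilde f=f_x$ on $B^c$ and $\tilde f=\bar f_x$ on $B$. Thus

$$(\tilde f-f)^2/f\le C\,\mathbb 1_B\,h(p)^{2r}/p.\tag{18}$$

Set $b_*=N^{-u}$, $h_*=h(b_*)$ and $a=N^{-(1+\kappa+u)/2}$. Since $\lambda>\lambda^*(\kappa)$, we have

$$h_*^r\le aN^{-\epsilon}\qquad\text{and}\qquad nKa^2/b_*\asymp1.\tag{19}$$

Hence $nKh_*^{2r}/b_*\to0$.

If $r\le1/2$, then $h(z)^{2r}/z$ is nonincreasing and $b_*\asymp b$, so (7) follows from (18). If $r>1/2$, then $h(z)^{2r}/z$ is increasing, so the set $\{p\le Cb_*\}$ contributes $o(1)$ to (7). This finishes the proof if $\beta\le1/2$, because then $b_*=1$.

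It remains to treat $r>1/2$ and $\beta>1/2$. Then $d=1$, $0<u<\kappa$ and $u\le(1+\kappa)/3$. We modify the background process on $B_*=\{p>b_*\}\subseteq B$ so that it carries the fine structure of $f$ which is missing from $\tilde f$.

*Step 1: the modified background.* Partition the covariate space into $J=\lceil NKb_*\rceil$ equal intervals $C_i$. The definition of $u$ gives $J^{-\beta}\asymp a$. Take a further Poisson($n$) number of samples. Let $\omega_i$ indicate that one of their covariate values lies in $C_i$. The $\omega_i$ are independent Bernoulli variables with mean

$$\pi_0=1-e^{-n/J}\asymp1/(Kb_*).$$

If $\omega_i=1$, let $x_i$ be one of these covariate values in $C_i$, chosen at random. Otherwise let $x_i$ be an independent uniform point of $C_i$. Then $(x_i)$ is independent of $(\omega_i)$, and we condition on $(x_i)$.

For $y\in B_*$, let $I_*(y)\subseteq I(y)$ be the dyadic interval containing $y$ with length in $[h_*,2h_*)$. Write $\varphi^*(y)$ for the average of $\varphi$ over $I_*(y)$. For $x\in C_i$ define

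$$\Delta(y,x)=\mathbb 1_{B_*}\big(f_{x_i}^*(y)-\bar f_{x_i}(y)\big).$$

By (A3), (19) and $aK\to0$, on $B_*$ we have

$$|\Delta|\le Ch(p)^r\le Ch_*^r\,p/b_*\le Ca\,p/b_*=o(\pi_0p).\tag{20}$$

Generate proposals $(x,y)$ from a Poisson process with intensity $2nKq$. For a proposal with $x\in C_i$, $\omega_i=1$ and $y\in B_*$, use a batch $\Pi'$ at $x_i$ to compute

$$\Gamma=\frac1{\pi_0\,q(y,x)}\Big(\frac{\Pi'(I_*(y))}{L|I_*(y)|}-\frac{\Pi'(I(y))}{L|I(y)|}\Big).$$

Truncate $\Gamma$ to $[-1,1]$, and keep the proposal with probability $(1+\Gamma)/2$. Keep every other proposal with probability $1/2$.

By (5), $\|f_{x_i}-f_x\|_\infty=o(b)$. Also $Lh_*\pi_0^2p\ge cN^\epsilon$ on $B_*$. So (4) and (20) show that the truncation acts only on a negligible event. Hence $\mathbf E\Gamma=\Delta/(\pi_0q)$ up to a negligible term.

We assign the batches so that the decisions are independent. Partition $[0,1]$ into dyadic intervals of a common length $H\in[h(c_2),2h(c_2))$. Each $I(y)$ lies in one of them. Consider the rectangle formed by $C_i$ and one such interval. The number of proposals in it is Poisson with mean at most

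$$CNKH/J\le Ch_*/b_*^2\le Ca/b_*^2=CN^{(3u-1-\kappa)/2}\le C.$$

Let the $j$-th proposal in this rectangle use the $j$-th batch at $x_i$. Outside a negligible event, $\log N$ batches per sample suffice. Restrictions of a batch to disjoint intervals are independent, so the decisions are independent given the proposals and $(\omega_i)$.

Given $(\omega_i)$, the kept proposals thus form a Poisson process with intensity $nK(q+\omega_i\Delta/\pi_0)$ over $C_i$. Adding the process of Lemma 2, we obtain over $C_i$ the intensity

$$nK(f^\circ+\xi_i\Delta),\qquad\text{where } f^\circ=\tilde f+\Delta\text{ and }\xi_i=\omega_i/\pi_0-1 .$$

*Step 2: averaging over $(\omega_i)$.* Put $v_i=nK\int_{C_i}\int\Delta^2/f^\circ\,dy\,dx$. On $B_*$ we have $f^\circ\ge p/2$. So (19) and (20) give $v_i\le C/(Jb_*)$, and therefore

$$v_i/\pi_0^2\le CK/N\to0,\qquad \sum_iv_i^2/\pi_0^2\le CN^{\kappa+u-1}\to0.$$

The last step uses $u<\kappa<1/2$.

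Let $(\xi_i')$ be an independent copy of $(\xi_i)$. We have $\mathbf E\xi_i=0$, $\mathbf E\xi_i^2\le1/\pi_0$ and $|\xi_i|\le1/\pi_0$. Use (6) and the inequality $e^z\le1+z+z^2$ for $|z|\le1$. The $\chi^2$-divergence of our mixture from the Poisson process with intensity $nKf^\circ$ is

$$\prod_i\mathbf E\exp(\xi_i\xi_i'v_i)-1\le\exp\Big(\sum_iv_i^2/\pi_0^2\Big)-1\to0 .$$

So it suffices to verify (7) for $f^\circ$.

*Step 3: the remaining error.* Outside $B_*$ we have $f^\circ=\tilde f$, and this part has already been bounded. For $x\in C_i$ put $D=f_{x_i}-f_x$. On $B_*$,

$$f^\circ-f=(f_x^*-f_x)+(D^*-\bar D).$$

The first term is $O(h_*^r)$ and contributes at most $CnKh_*^{2r}/b_*\to0$ to (7).

The second term is at most $Ch_*^rp/b_*$ in absolute value, as in (20). By (14) and (A2), its $L_1$-norm is at most $CJ^{-\beta}\log N\le Ca\log N$. By (19), it contributes at most

$$CnK\,(h_*^r/b_*)\,a\log N\le CN^{-\epsilon}\log N\to0 .$$

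This proves (i).

(ii) For $\kappa>\tau$ apply Lemma 4(b). Now let $\kappa<\tau$ and $\lambda<\lambda^*(\kappa)$. If $\kappa<\kappa_0$, then $\lambda<\kappa$ and Lemma 4(a) applies.

Let $\kappa_0<\kappa\le\kappa_1$. We can choose $\sigma$ with

$$\max\{\tau,\ r(\lambda-\kappa)\}<\sigma<1+2\kappa-\beta\le\beta .$$

Take

$$b=N^{2\epsilon-\kappa},\quad t=N^{\kappa-\sigma-6\epsilon},\quad w=N^{\sigma-\beta},\quad M\asymp N^{\sigma/r+3\epsilon},\quad J\asymp N^{1+3\epsilon}.$$

Both expressions in (8) are $O(N^{-\epsilon})$. We have $\mu\to0$ because $\sigma>r(\lambda-\kappa)$. We have $wM\ge N^\epsilon$ and $t\le N^{-6\epsilon}$ because $\sigma>\tau>\kappa$. Finally,

$$mb\asymp N^{1+2\epsilon}\qquad\text{and}\qquad mbt^2w\asymp N^{1+2\kappa-\beta-\sigma-10\epsilon}\to\infty .$$

Thus Lemma 3(a) applies.

Let $\kappa>\kappa_1$. By (3) there is $v\in(u_0,\kappa)$ with $\lambda<2\kappa-v+(1+\kappa+v)/(2r)$. Take

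$$b=N^{-v},\quad t=N^\epsilon(mb)^{-1/2},\quad w=1,\quad M\asymp(N^\epsilon bt)^{-1/r},\quad J\asymp N^\epsilon mb .$$

Then $btM^r\to0$, $mb/J\to0$, $mbt^2\to\infty$ and $M\ge N^\epsilon$. Since $v>u_0$,

$$btJ^\beta\le CN^{\beta(1+\kappa-v)-(1+\kappa+v)/2+2\epsilon}\to0 .$$

Furthermore,

$$\mu=N^{\lambda-v-(1+\kappa+v)/(2r)+2\epsilon/r+o(1)}.$$

By the choice of $v$, for small $\epsilon$ we get $N^\epsilon(1+\sqrt\mu)\le N^{\kappa-v}\le mb/N$. This also gives

$$t(1+\sqrt\mu)\le N^{(\kappa-v-1)/2}\le N^{-\epsilon}.$$

So Lemma 3(a) applies again. □
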